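# Asymptotically Exact Componentwise Errors for Obstacle Complementarity Problems with a Smooth Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences turn an obstacle problem into a linear complementarity problem with an M-matrix. We determine the leading term of the componentwise discretization error. We assume smooth data, strict complementarity, a smooth closed free boundary, and a solution that is smooth on the closure of the noncontact set. If the normal to the free boundary is a lattice direction only on a null set, the error is $h^2w+o(h^2)$ in the interior of the noncontact set. Here $w$ solves a linear Dirichlet problem with explicit nonzero values on the free boundary. In the plane, when the free boundary has nonvanishing curvature, the remainder is $O(h^{5/2})$, and this exponent is optimal for every such problem. For the nine-point stencil, $w$ can be removed without locating the free boundary. In this planar case, a single M-matrix complementarity problem therefore attains interior order $5/2$.

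*Keywords:* linear complementarity problem, componentwise error, obstacle problem, error expansion, extrapolation

## 1. Introduction

Let $\Omega=(0,1)^d$, $d\ge2$, and $f\in C^\infty(\bar\Omega)$. The obstacle problem asks for a function $u$ with prescribed boundary values such that

$$u\ge0,\qquad f-\Delta u\ge0,\qquad u\,(f-\Delta u)=0\quad\text{in }\Omega. \tag{1.1}$$

Let $h=1/N$, and call the points of $h\mathbb Z^d\cap\Omega$ nodes. We replace $\Delta$ by

$$L_hv(x)=h^{-2}\sum_\xi a_\xi\big(v(x+h\xi)-v(x)\big),\qquad \xi\in\{-1,0,1\}^d\setminus\{0\},$$

where $a_\xi=a_{-\xi}\ge0$, $\sum a_\xi\xi\xi^T=2I$, and $a_\xi>0$ for the coordinate vectors. The discrete problem is

$$U\ge0,\qquad f_h-L_hU\ge0,\qquad U\,(f_h-L_hU)=0\quad\text{at the nodes}, \tag{1.2}$$

with $f_h=f+h^2b+O(h^4)$ and $U=u+h^2g$ on $\partial\Omega$. The functions $b,g\in C^\infty(\bar\Omega)$ may be chosen freely, except that $g=0$ if $u$ vanishes on $\partial\Omega$. The usual scheme has $b=g=0$.

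Problem (1.2) is a linear complementarity problem $LCP(M,q)$, where $M$ is the matrix of $-h^2L_h$. Since $M$ is a nonsingular M-matrix, the solution exists and is unique; see Cottle, Pang & Stone (1992).

With the five-point stencil, $M$ is the matrix on which Wang & Yuan (2011) compared their componentwise error bound with the norm bound of Chen & Xiang (2006). The contrast is large when the approximate solution consists of the nodal values of $u$. The maximum norm bound then need not tend to zero (Section 6), whereas a suitable Wang–Yuan feasible vector gives the order $h^2$ (Section 2). This leads us to ask for the error itself, with its sign and its constant in each component.

We work under the following assumption.

**(A)** The solution $u$ belongs to $C^1(\bar\Omega)$. The boundary $\Gamma$ of $D=\{x\in\bar\Omega:u(x)>0\}$ relative to $\bar\Omega$ is a nonempty compact $C^\infty$ hypersurface in $\Omega$, with $D$ locally on one side only. Moreover, $u|_D\in C^\infty(\bar D)$, and $f>0$ on $\bar\Omega\setminus D$.

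Let $\nu$ be the unit normal of $\Gamma$ pointing into $D$. Some results also need the following condition.

**(N)** For every $k\in\mathbb Z^d\setminus\{0\}$, the set $\{p\in\Gamma:\nu(p)\parallel k\}$ has surface measure zero.

Condition (N) holds whenever $\Gamma$ is analytic, because $p\mapsto k\cdot p$ is then analytic and nonconstant on each component. It also holds for plane curves with nonvanishing curvature.

Put

$$Q(\eta)=\tfrac12\sum_\xi a_\xi(\xi\cdot\eta)^4,\qquad F=b-\tfrac1{12}Q(\partial)u .$$

For the five-point stencil, $Q(\eta)=\eta_1^4+\eta_2^4$. Let $w$ solve

$$\Delta w=F\ \text{ in }D_0:=D\cap\Omega,\qquad w=-\frac{f\,Q(\nu)}{24}\ \text{ on }\Gamma,\qquad w=g\ \text{ on }\partial\Omega\cap D. \tag{1.3}$$

We prove that, under (A) and (N),

$$U-u=h^2w+o(h^2) \tag{1.4}$$

uniformly on compact subsets of $D_0$ (Theorem 4.1). Condition (N) cannot be omitted. If $d=2$ and the curvature of $\Gamma$ does not vanish, the remainder is $O(h^{5/2})$, and this exponent is optimal for each such problem (Theorem 4.2).

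These results justify Richardson extrapolation in the interior of $D_0$. They also show that, if $Q(\eta)=|\eta|^4$, the term $h^2w$ can be cancelled by a correction that involves only $f$ (Corollary 4.1). Under (A) alone, we determine the components near $\Gamma$ up to $O(h^{5/2})$ and the edge of the active set up to $O(h^{3/2})$ (Section 3).

Pointwise estimates of order $h^2$, up to logarithms, go back to Baiocchi (1977) and Nitsche (1977). Discrete free boundaries were studied by Brezzi & Caffarelli (1983). Nochetto, Otárola & Salgado (2015) review this theory, which gives upper bounds. In one space dimension, correction terms for optimal stopping problems were found by Chernoff & Petkau (1976), Dupuis & Wang (2005) and Lai, Yao & AitSahlia (2007). Also in one space dimension, Wang, Serkh & Christara (2023) obtain high order by estimating the free boundary and correcting the scheme there. Jiang & Kennedy (2017) found the first boundary correction in a linear random walk approximation of harmonic measure. We know of no earlier expansion of the form (1.3)–(1.4) for $d\ge2$.

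Two of our techniques are borrowed. Half-space problems and the distinction between rational and irrational normals come from the homogenization of boundary layers; see Gérard-Varet & Masmoudi (2012) and Aleksanyan, Shahgholian & Sjölin (2013). Poisson summation combined with stationary phase is the classical method for lattice points in convex domains; see Kendall (1948).

We end with some notation. Let $t(x)$ be the signed distance to $\Gamma$, positive in $D$. For $x$ near $\Gamma$, let $p(x)$ be the nearest point of $\Gamma$. We write

$$a=\sum_\xi a_\xi,\qquad \ell=\sqrt d,\qquad s_+=\max(s,0),\qquad W(s)=\tfrac12s_+^2.$$

The operator $L_h$ with $h=1$, acting on $\mathbb Z^d$, is denoted by $L$. Fourier transforms use the kernel $e^{-2\pi i\lambda s}$. The step $h$ is always sufficiently small, and constants are independent of $h$.

## 2. Error Bound

We first need a preliminary bound and a rough location of the active set. Both follow from Theorem 2.2 of Wang & Yuan (2011), which reads as follows for M-matrices.

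**THEOREM 2.1** Let $M$ be a nonsingular M-matrix and let $x^*$ solve $LCP(M,q)$. For $\hat x\ge0$, put $\hat y=M\hat x+q$ and $\alpha=\{i:\hat x_i\le\hat y_i\}$. Suppose that $r\ge0$ satisfies

$$r_i\ge\hat x_i,\quad (Mr)_i\ge-\hat y_i\quad(i\in\alpha),\qquad\qquad (Mr)_i\ge|\hat y_i|\quad(i\notin\alpha).$$

Then $|\hat x-x^*|\le r$.

By (A), the connected set $\partial\Omega$ is either contained in $D$ or disjoint from $\bar D$. Only the boundary values of $g$ matter, so we may assume that its support lies in $D$. Put

$$\hat u=u+h^2g\ge0,\qquad e=U-\hat u.$$

Then $e=0$ on $\partial\Omega$. Taylor's formula gives

$$f_h-L_h\hat u=h^2(F-\Delta g)+O(h^4)\qquad\text{at nodes with }t>\ell h. \tag{2.1}$$

Since $u$ and $\nabla u$ vanish on $\Gamma$, we also have

$$u(x)=f(p(x))\,W(t(x))+O(|t(x)|^3)\qquad\text{near }\Gamma. \tag{2.2}$$

**LEMMA 2.1** Under (A), we have $|e|\le Ch^2$. There is $A_0>\ell$ such that $U=e=0$ where $t<-A_0h$, and $U>0$ where $t>A_0h$.

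*Proof.* Choose a smooth bounded open set $D'$ with $D'\cap\bar\Omega=D$. Solve $\Delta\psi=-2$ in $D'$ with zero boundary values. By Hopf's lemma, $\nabla\psi\neq0$ on $\Gamma$. Hence $\psi$ extends smoothly to $\bar\Omega$ with $\psi<0$ off $\bar D$. We have $L_h\psi\le-1$ in a fixed neighbourhood of $\bar D$.

Let $s_0=1+2\ell\max|\nabla\psi|$. For constants $K,\eta>0$, define $s_1$ by $\eta(s_1-s_0)=K(2s_0+h)$. Let $\beta\in C^1(\mathbb R)$ vanish on $(-\infty,-s_1]$ and satisfy

$$\beta''=\eta\ \text{ on }(-s_1,-s_0),\qquad \beta''=-K\ \text{ on }(-s_0,s_0),\qquad\beta''=0\ \text{ on }(s_0,\infty).$$

Then $\beta'\ge0$ everywhere, $\beta'\ge Kh$ on $[-s_0,\infty)$, $\beta'=Kh$ on $[s_0,\infty)$, and $\beta(0)\ge K$.

We apply Theorem 2.1 with $\hat x=\hat u$ and $r=h^2\beta(\psi/h)$. As $r\ge0$ on $\partial\Omega$, we have $Mr\ge-h^2L_hr$. Put $\delta_\xi=(\psi(x+h\xi)-\psi(x))/h$, so that $|\delta_\xi|\le s_0/2$. Then

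$$L_hr=h\beta'(\psi/h)L_h\psi+\tfrac12\sum_\xi a_\xi\delta_\xi^2\,\theta_\xi,$$

where $\theta_\xi$ is an average of $\beta''$ between $\psi(x)/h$ and $\psi(x+h\xi)/h$. The first term is nonpositive at every node. There are three cases.

- If $t>\ell h$, then $|\hat y|\le Ch^4$ by (2.1), while $Mr\ge Kh^4$.
- If $|t|\le\ell h$, then $|\hat y|\le Ch^2$. Here all $\theta_\xi$ equal $-K$, so $Mr\ge Kh^2(|\nabla\psi|^2-O(h))$.
- If $t<-\ell h$, then $\hat x=0$ and $\hat y=h^2f_h\ge h^2/C$. The node belongs to $\alpha$, and $Mr\ge-\eta as_0^2h^2/8$.

At nodes of $\alpha$ in $D$ we have $\hat x\le\hat y\le Ch^2$ and $r\ge Kh^2$. Thus Theorem 2.1 applies when $K$ is large and $\eta$ is small, and gives $|e|\le r$.

Finally, $r\le Ch^2$, $r=0$ where $\psi\le-s_1h$, and $u\ge t^2/C$ in $D$. The assertions follow. □

## 3. Error near the Free Boundary

We shall compare (1.2) with a problem whose free boundary is flat. Suppose that two lattice functions satisfy

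$$\min(E_j+O_j,\ \rho_j-LE_j)=0,\qquad j=1,2, \tag{3.1}$$

at a point $y$. Then $v=|E_1-E_2|$ satisfies, at $y$,

$$-Lv\le|\rho_1-\rho_2|+a\,|O_1-O_2|\,\mathbf 1_{\{E_1+O_1=0\ \text{or}\ E_2+O_2=0\}}. \tag{3.2}$$

To see this, assume $E_1(y)\ge E_2(y)$. If $E_1+O_1>0$, then $Lv\ge L(E_1-E_2)\ge\rho_1-\rho_2$. Otherwise $v\le O_2-O_1$, and $-Lv\le av$.

**LEMMA 3.1** Let $|\nu|=1$, $|s_0|\le A$, $s(y)=s_0+\nu\cdot y$ and $R\ge1$. Let $\varepsilon\ge0$, and let $\gamma\ge0$ be a nondecreasing function. Suppose that $0\le v\le B$ on $\{y\in\mathbb Z^d:|y|<R+\ell\}$, that $v=0$ where $s<-A$, and that

$$-Lv(y)\le\varepsilon+\gamma(|y|)\mathbf 1_{\{s(y)\le A\}}\qquad\text{for }|y|<R,\ s(y)\ge-A.$$

Then, with $C$ depending only on $A$ and the stencil,

$$v(0)\le C\Big(\frac BR+\varepsilon R^2+\sum_{1\le2^j\le2R}2^{-j}\gamma(2^j)\Big).$$

*Proof.* Let $Y_n$ be the random walk from $0$ with step probabilities $a_\xi/a$. Let $\tau$ be the first time that $s(Y_n)<-A$. For $r\ge1$, let $\tau_r$ be the first time that $|Y_n|\ge r$, and put $T_r=\min(\tau,\tau_r)$. Since $|Y_n|^2-2dn/a$ is a martingale, $\mathbb ET_r\le Cr^2$.

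Up to time $T_r$, the martingale $X_n=s(Y_n)+A+\ell$ lies in $[0,r+C]$. The process $|Y_n|^2-d\,X_n^2$ is also a martingale. Therefore

$$r^2\,\mathbb P(\tau_r\le\tau)\le\mathbb E|Y_{T_r}|^2\le d\,\mathbb EX_{T_r}^2\le d\,(r+C)X_0,$$

and so $\mathbb P(\tau_r\le\tau)\le C/r$.

Some coordinate step lowers $s$ by at least $1/\ell$. From the slab $|s|\le A$, the walk thus reaches $s<-A$ in a bounded number of steps with probability bounded below. Hence the expected number of visits to the slab before $\tau$ is at most $C$, from any starting point. By the Markov property at $\tau_r$, the expected number of such visits with $|Y_n|\ge r$ is at most $C/r$.

Now use the identity

$$v(0)=\mathbb E\,v(Y_{T_R})+a^{-1}\,\mathbb E\sum_{n<T_R}(-Lv)(Y_n),$$

and group the visits to the slab according to the dyadic size of $|Y_n|$. □

For a unit vector $\nu$ and a function of one real variable, put

$$L_\nu V(s)=\sum_\xi a_\xi\big(V(s+\xi\cdot\nu)-V(s)\big).$$

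**LEMMA 3.2** There is a unique function $V_\nu$ such that

$$\min(V_\nu,\ 1-L_\nu V_\nu)=0\quad\text{on }\mathbb R$$

and $E_\nu:=V_\nu-W$ is bounded and vanishes for $s\le0$. It is convex and nondecreasing, it is positive for $s>\ell$, and $-d/2\le E_\nu\le0$.

Uniformly in $\nu$, the function $E_\nu$ is Lipschitz, and $E_\nu'$ has bounded variation on bounded intervals. Moreover,

$$|E_\nu(s)-E_{\nu'}(s)|\le C_A\,\delta\log(2/\delta)\qquad\text{for }|s|\le A,\quad 0<\delta=|\nu-\nu'|\le1. \tag{3.3}$$

*Proof.* The equation says that $V_\nu$ is a fixed point of the order-preserving map

$$\mathcal TV(s)=a^{-1}\Big(\sum_\xi a_\xi V(s+\xi\cdot\nu)-1\Big)_+ .$$

Since $L_\nu(s^2/2)=1$ and $W''\le1$, we have $\mathcal TW\le W$. The function $V_-=(W-d/2)_+$ satisfies $L_\nu V_-\ge1$ for $s>\ell$, so $\mathcal TV_-\ge V_-$. The convex nondecreasing functions $\mathcal T^nW$ therefore decrease to a fixed point between $V_-$ and $W$.

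By convexity, $V_\nu'(s)$ lies between $V_\nu(s)-V_\nu(s-1)$ and $V_\nu(s+1)-V_\nu(s)$. This gives the bounds on $E_\nu'$ and its variation.

For fixed $s$, the lattice function $y\mapsto E_\nu(s+\nu\cdot y)$ satisfies (3.1) with

$$O(y)=W(s+\nu\cdot y),\qquad\rho=1-LO. \tag{3.4}$$

Uniqueness follows from (3.2) and Lemma 3.1 with $\gamma=\varepsilon=0$ and $R\to\infty$.

To prove (3.3), compare these lattice functions for $\nu$ and $\nu'$, with $R=1/\delta$. Their arguments differ by at most $\delta|y|$, which is bounded on the ball. Below a slab of fixed width, both functions vanish. Above it, neither touches its obstacle and both functions $\rho$ vanish. Inside it, the data (3.4) differ by at most $C\delta(1+|y|)$. Lemma 3.1 with $\gamma(r)=C\delta(1+r)$ gives (3.3). □

**THEOREM 3.1** Assume (A) and fix $A>0$. For a node $x$ with $|t(x)|\le Ah$, put $p=p(x)$, $\nu=\nu(p)$ and $s=t(x)/h$. Then, uniformly in $x$ and $\xi\in\{-1,0,1\}^d$,

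$$\begin{aligned}e(x+h\xi)&=h^2f(p)E_\nu(s+\xi\cdot\nu)+O(h^{5/2}),\\ U(x+h\xi)&=h^2f(p)V_\nu(s+\xi\cdot\nu)+O(h^{5/2}).\end{aligned} \tag{3.5}$$

*Proof.* Let $R=h^{-1/2}$ and $s(y)=s+\nu\cdot y$. For $|y|<R+\ell$ we have

$$t(x+hy)/h=s(y)+O(h|y|^2), \tag{3.6}$$

and the last term is bounded. The functions

$$E_1(y)=\frac{e(x+hy)}{h^2f(p)},\qquad O_1(y)=\frac{u(x+hy)}{h^2f(p)},\qquad\rho_1(y)=\frac{f_h(x+hy)}{f(p)}-LO_1(y)$$

satisfy (3.1). We compare $E_1$ with $E_2(y)=E_\nu(s(y))$, whose data are (3.4). Both functions are bounded.

Take a sufficiently large constant $A'$. By Lemma 2.1 and (3.6), $E_1=E_2=0$ where $s(y)<-A'$. Where $s(y)>A'$, neither function touches its obstacle, $\rho_1=O(h^2)$ by (2.1), and $\rho_2=0$. Where $|s(y)|\le A'$, formulas (2.2) and (3.6) give

$$|O_1-O_2|+|\rho_1-\rho_2|\le Ch(1+|y|^2).$$

Hence (3.2) and Lemma 3.1 yield

$$|E_1(0)-E_2(0)|\le C(R^{-1}+h^2R^2+hR)\le Ch^{1/2}.$$

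This is the first formula for $\xi=0$. Apply it at the node $x+h\xi$, where $p$ and $\nu$ change by $O(h)$ and $t/h=s+\xi\cdot\nu+O(h)$. Lemma 3.2 then gives the first formula in general. The second follows from (2.2). □

**COROLLARY 3.1** Assume (A), and let $s_*(\nu)=\max\{s:V_\nu(s)=0\}\in[0,\ell]$. There is $C$ such that, at nodes near $\Gamma$ and with $\nu=\nu(p(x))$,

$$U(x)=0\ \text{ if }\ t(x)\le hs_*(\nu)-Ch^{3/2},\qquad U(x)>0\ \text{ if }\ t(x)\ge hs_*(\nu)+Ch^{3/2}.$$

*Proof.* By Lemma 2.1 we may assume $|t(x)|\le A_0h$. The convex function $H(s)=\sum a_\xi V_\nu(s+\xi\cdot\nu)$ vanishes for $s\le-\ell$ and equals $1$ at $s_*$. Thus $H(s)-1$ has the sign of $s-s_*$, and its modulus is at least $\min(1,|s-s_*|/(2\ell))$. By (1.2) and (3.5),

$$aU(x)=h^2f(p)\big(H(s)-1+O(h^{1/2})\big)_+ ,$$

which proves the assertion. □

The layer near $\Gamma$ acts on the other components through the function

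$$\Phi_\nu(s)=E_\nu L_\nu(s_+)-s_+L_\nu E_\nu=\sum_\xi a_\xi\big[E_\nu(s)(s+\xi\cdot\nu)_+-s_+E_\nu(s+\xi\cdot\nu)\big].$$

It is supported in $[0,\ell]$. Its integral can be found without knowing $V_\nu$, and this is the source of the boundary value in (1.3).

**LEMMA 3.3** For every unit vector $\nu$,

$$\int_{\mathbb R}\Phi_\nu(s)\,ds=-\frac{Q(\nu)}{24}. \tag{3.7}$$

If $\pm\nu$ is a coordinate vector, then

$$\sum_{j\in\mathbb Z}\Phi_\nu(s+j)=-\tfrac12\operatorname{dist}(s,\mathbb Z)^2,\qquad\hat\Phi_\nu(j)=\frac{(-1)^{j+1}}{4\pi^2j^2}\quad(j\in\mathbb Z\setminus\{0\}). \tag{3.8}$$

*Proof.* Write $V=V_\nu$ and $E=E_\nu$. Complementarity gives $(L_\nu V-1)V'=0$ almost everywhere. Substituting $V=W+E$, we obtain

$$\int(L_\nu W-1)s_++\int s_+L_\nu E+\int(L_\nu W-1)E'+\int E'L_\nu E=0. \tag{3.9}$$

All four integrands vanish outside $[0,\ell]$. The first integral equals

$$-\sum_{\xi\cdot\nu>0}a_\xi\int_0^{\xi\cdot\nu}\tfrac12\,s\,(\xi\cdot\nu-s)^2\,ds=-\frac{Q(\nu)}{24}.$$

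Integration by parts turns the third into $-\int E\,L_\nu(s_+)$. The second and third therefore add up to $-\int\Phi_\nu$.

It remains to show that the fourth vanishes. Put $d_c(s)=E(s+c)-E(s)$. Then

$$\sum_\xi a_\xi\,d_{\xi\cdot\nu}^2=L_\nu(E^2)-2E\,L_\nu E.$$

The integral of $L_\nu(E^2)$ over $(-\infty,T]$ equals $\sum a_\xi\int_T^{T+\xi\cdot\nu}E^2$, which is bounded in $T$. The last term has compact support. Hence $d_c\in L^2(\mathbb R)$ whenever $c=\xi\cdot\nu$ and $a_\xi>0$. Being Lipschitz, $d_c$ tends to zero at infinity. For such $c>0$, as $T\to\infty$,

$$\int_{-\infty}^T\big(d_c(s)-d_c(s-c)\big)E'(s)\,ds=\int_{T-c}^Td_cE'\,ds-\tfrac12d_c(T-c)^2\longrightarrow0.$$

Summing over $\xi\cdot\nu>0$ with weights $a_\xi$ shows that the fourth integral is zero. This proves (3.7).

For a coordinate direction, $L_\nu V(s)=V(s+1)-2V(s)+V(s-1)$. Substitution and uniqueness show that

$$V(s)=\max_{j=0,1,2,\dots}\big(js-\tfrac12j^2\big).$$

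Thus $E(s)=-\frac12\operatorname{dist}(s,\mathbb Z)^2$ for $s\ge0$. The sum in (3.8) telescopes to $E(s+J)$ for any large integer $J$. Taking Fourier coefficients gives the second formula. □

## 4. Error Expansion

For a continuous function $\Psi$ on $\Gamma\times\mathbb R$ with compact support, define

$$\mathcal R_h(\Psi)=h^{d-1}\sum_x\Psi\big(p(x),t(x)/h\big)-\int_\Gamma\int_{\mathbb R}\Psi(p,s)\,ds\,dp,$$

where the sum runs over the nodes near $\Gamma$. A layer $|t|\le Ah$ contains $O(h^{1-d})$ nodes. Hence $|\mathcal R_h(\Psi)|\le C_A\max|\Psi|$ when $\Psi$ is supported in $|s|\le A$.

Let $P(x,p)$, for $x\in D_0$ and $p\in\Gamma$, be the Poisson kernel of $D_0$. It satisfies $P\ge0$ and $\int_\Gamma P(x,p)\,dp\le1$. Put

$$\Psi_x(p,s)=P(x,p)\,f(p)\,\Phi_{\nu(p)}(s).$$

**LEMMA 4.1** Assume (A). For every compact $K\subset D_0$ and every node $x_0\in K$,

$$\Big|\frac{U(x_0)-u(x_0)}{h^2}-w(x_0)-\mathcal R_h(\Psi_{x_0})\Big|\le C_1h^{1/2}+C_Kh, \tag{4.1}$$

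where $C_1$ does not depend on $K$.

*Proof.* Fix $r_0>0$ with $3r_0<\operatorname{dist}(K,\partial D_0)$. Choose a smooth radial probability density supported in the unit ball, and let $\phi_r$ be its rescaling to the ball of radius $r$ about $x_0$. Write $\phi=\phi_{r_0}$ and $v=h^{-2}e-(w-g)$.

We first show that

$$v(x_0)=h^d\sum_x\phi\,v+O_K(h). \tag{4.2}$$

On the ball of radius $2r_0$, Lemma 2.1 and (2.1) give $|v|\le C$ and $L_hv=O_K(h^2)$. By the maximum principle, $v$ differs there by $O_K(h^2)$ from a function $\tilde v$ with $L_h\tilde v=0$.

We use the interior difference estimate of Lawler & Limic (2010, Theorem 6.3.8): if a function is $L$-harmonic and bounded by $B$ on a lattice ball of radius $n$, its differences at the centre are $O(B/n)$. It gives $|\tilde v(x)-\tilde v(x_0)|\le C_K|x-x_0|$ for $|x-x_0|\le3r_0/2$.

The radial function $\phi_r-\phi_{r/2}$ has integral zero. It therefore equals $\Delta\zeta_r$ for a smooth $\zeta_r$ supported in the ball of radius $r$. By scaling, $|\Delta\zeta_r-L_h\zeta_r|\le Ch^2r^{-d-2}$. For $h\le r\le r_0$, summation by parts gives

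$$h^d\sum_x(\phi_r-\phi_{r/2})\big(\tilde v-\tilde v(x_0)\big)=O_K(h^2/r).$$

Sum this over $r=r_0,r_0/2,\dots$ until the radius falls below $h$. The remaining sum is $O_K(h)$, and $h^d\sum\phi=1+O_K(h)$. This proves (4.2).

Next, solve $-\Delta z=\phi$ in $D_0$ with zero boundary values, and put $z=0$ off $D$. The restriction of $z$ to $\bar D$ is smooth, uniformly in $x_0\in K$. Near $\Gamma$ this is boundary regularity, and near $\partial\Omega$ it follows by odd reflection in the faces of the cube. By the mean value property, $\partial_\nu z=P(x_0,\cdot)$ on $\Gamma$.

Since $M$ is symmetric and $e=z=0$ on $\partial\Omega$,

$$\sum_x(e\,L_hz-z\,L_he)=0. \tag{4.3}$$

The terms with $t<-A_0h$ vanish. Where $t>A_0h$ we have $L_hU=f_h$, so the summand is

$$-\phi e-h^2z(F-\Delta g)+O_K(h^4).$$

Where $|t|\le A_0h$, we have, in the notation of Theorem 3.1,

$$z(x+h\xi)=hP(x_0,p)(s+\xi\cdot\nu)_++O_K(h^2).$$

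By (3.5), the summand there is

$$h^{-2}\sum_\xi a_\xi\big[e(x)z(x+h\xi)-z(x)e(x+h\xi)\big]=h\big[\Psi_{x_0}(p,s)+O(h^{1/2})P(x_0,p)+O_K(h)\big].$$

The constant in $O(h^{1/2})$ is independent of $K$. Comparison with an integral over a slightly wider layer gives

$$h^{d-1}\sum_{|t(x)|\le A_0h}P(x_0,p(x))\le C\int_\Gamma P(x_0,p)\,dp+O_K(h)\le C+O_K(h).$$

Multiplying (4.3) by $h^{d-2}$, we conclude that

$$h^{d-2}\sum_x\phi e=-\int_Dz(F-\Delta g)+h^{d-1}\sum_x\Psi_{x_0}\big(p(x),t(x)/h\big)+O(h^{1/2})+O_K(h).$$

On the other hand, Green's formula, (1.3) and (3.7) give

$$\int_D\phi\,(w-g)=-\int_Dz(F-\Delta g)+\int_\Gamma\int_{\mathbb R}\Psi_{x_0}\,ds\,dp.$$

Subtracting these identities and using (4.2) proves (4.1). □

We can now prove the expansion.

**THEOREM 4.1** Assume (A) and (N), and let $w$ solve (1.3). Then

$$U-u=h^2w+o(h^2)$$

uniformly at the nodes of each compact subset of $D_0$. If $w$ is extended by zero off $\bar D$, then also $h^d\sum_x|U-u-h^2w|=o(h^2)$, where the sum is over all nodes.

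*Proof.* We show that

$$\mathcal R_h(\Psi)\to0\quad\text{for every continuous }\Psi\text{ with compact support}. \tag{4.4}$$

By uniform approximation, we may assume that $\Psi$ is smooth. Put $G(x)=\Psi(p(x),t(x)/h)$, extended by zero. Poisson summation gives

$$h^{d-1}\sum_xG(x)=\sum_{k\in\mathbb Z^d}I_k,\qquad I_k=h^{-1}\hat G(k/h).$$

The derivatives of $G$ of order $j$ have $L^1$ norm $O(h^{1-j})$. Hence $|I_k|\le C|k|^{-d-1}$ for $k\ne0$. For fixed $k$, normal coordinates give

$$I_k=\int_\Gamma\hat\Psi\big(p,k\cdot\nu(p)\big)\,e^{-2\pi ik\cdot p/h}\,dp+O(h),$$

where $\hat\Psi$ is the transform in $s$.

For $k\ne0$, condition (N) says that the critical points of $p\mapsto k\cdot p$ form a null set. The image of surface measure under this map is thus absolutely continuous, and $I_k\to0$ by the Riemann–Lebesgue lemma. Dominated convergence proves (4.4).

The family $\{\Psi_x:x\in K\}$ is compact in the maximum norm, so (4.4) holds uniformly on it. Lemma 4.1 gives the first assertion. The second follows from the first and Lemma 2.1. □

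To obtain a rate, we must estimate $\mathcal R_h$ using only the limited regularity supplied by Lemma 3.2. Let $d=2$. Parametrize each component of $\Gamma$ by arc length $\sigma$, with unit tangent $T$, and define the curvature $\kappa$ by $T'=\kappa\nu$.

**LEMMA 4.2** Let $d=2$ and suppose that $\kappa$ does not vanish. Let $\Psi$ be supported in $0\le s\le\ell$ and Lipschitz in $s$. Suppose that $\partial_s\Psi(p,\cdot)$ has total variation at most $B$, and that

$$|\Psi(p,s)-\Psi(p',s)|\le B\,|p-p'|\log\frac{2}{|p-p'|}\qquad(0<|p-p'|\le1).$$

Then $|\mathcal R_h(\Psi)|\le CBh^{1/2}$. Moreover, $\mathcal R_h(\Psi)=h^{1/2}\Theta_h(\Psi)+o(h^{1/2})$, where

$$\Theta_h(\Psi)=\sum_{k\in\mathbb Z^2\setminus\{0\}}\ \sum_{p:\,\nu(p)\parallel k}\frac{\hat\Psi(p,k\cdot\nu)}{(|k|\,|\kappa|)^{1/2}}\exp\Big(-\frac{2\pi i\,k\cdot p}{h}-\frac{\pi i}4\operatorname{sgn}(\kappa\,k\cdot\nu)\Big). \tag{4.5}$$

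The inner sums have a bounded number of terms, each of size $O(|k|^{-5/2})$.

*Proof.* We may take $B=1$. Mollify $\Psi$ in $\sigma$ on the scale $\delta=h^{4/5}$. The result $\Psi_\delta$ has the same bound on the variation, and

$$|\Psi-\Psi_\delta|\le C\delta|\log h|,\qquad|\partial_\sigma\Psi_\delta|\le C|\log h|,\qquad|\partial_\sigma^j\Psi_\delta|\le C_j\delta^{-j}.$$

Poisson summation gives $\mathcal R_h(\Psi)=\sum_{k\ne0}I_k+O(\delta|\log h|)$, where

$$I_k=\iint\Psi_\delta\,(1-hs\kappa)\,e^{-2\pi i\omega}\,d\sigma\,ds,\qquad\omega=k\cdot\big(p(\sigma)/h+s\nu(\sigma)\big).$$

The estimates below show that the series converges absolutely, which justifies this step.

Put $\vartheta=k\cdot T/|k|$. Then

$$\partial_\sigma\omega=(1-hs\kappa)\,|k|\,\vartheta/h.$$

Because $\kappa\ne0$, the function $\vartheta$ has a bounded number of zeros, and the set $\{|\vartheta|\le r\}$ has length $O(r)$, uniformly in $k$.

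Let $\chi$ be a smooth even function that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $0<r\le1/4$, let $I_k(r)$ denote the integral $I_k$ with the additional factor $\chi(\vartheta/r)$. We claim that

$$|I_k(r)|\le Cr|k|^{-2}, \tag{4.6}$$

$$|I_k-I_k(r)|\le C_j\Big(\frac h{|k|\,r\min(r,\delta)}\Big)^j\qquad(j=1,2,\dots), \tag{4.7}$$

$$|I_k(1/4)-I_k(r)|\le\frac{Ch}{|k|^3r}+\frac{Ch}{|k|}\,|\log h|\,|\log r|. \tag{4.8}$$

For (4.6), integrate first in $s$. On the support we have $|k\cdot\nu|\ge|k|/2$, so the bound on the variation gives the factor $|k|^{-2}$. For (4.7), integrate by parts $j$ times in $\sigma$, using $|\vartheta|\ge r$.

For (4.8), one integration by parts gives

$$I_k(1/4)-I_k(r)=\frac h{2\pi i|k|}\iint\partial_\sigma(\Psi_\delta\,m)\,e^{-2\pi i\omega}\,d\sigma\,ds,\qquad m=\frac{\chi(4\vartheta)-\chi(\vartheta/r)}{\vartheta}.$$

Here $\int|m'|\,d\sigma\le C/r$ and $\int|m|\,d\sigma\le C|\log r|$. In the term containing $m'$, integration in $s$ again gives the factor $|k|^{-2}$. This proves the claim.

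For $|k|>h^{-2/5}$, take

$$r=|k|^{1/10}\max\big((h/|k|)^{1/2},\ h/(|k|\delta)\big).$$

By (4.6) and (4.7) with $j=50$,

$$\sum_{|k|>h^{-2/5}}|I_k|\le C\sum_{|k|>h^{-2/5}}\big(h^{1/2}|k|^{-12/5}+h^{1/5}|k|^{-29/10}+|k|^{-5}\big)\le Ch^{14/25}.$$

For the other $k$, fix $\Lambda\ge1$ and put $r_k=\Lambda(h/|k|)^{1/2}$. Use (4.7) with $r=1/4$ and $j=5$, and (4.8) with $r=r_k$. The logarithmic terms sum to $O(h^{3/5}|\log h|^2)$. Consequently,

$$\mathcal R_h(\Psi)=\sum_{0<|k|\le h^{-2/5}}I_k(r_k)+O(\Lambda^{-1}h^{1/2})+O(h^{14/25}). \tag{4.9}$$

By (4.6), $|I_k(r_k)|\le C\Lambda h^{1/2}|k|^{-5/2}$, which is summable over $\mathbb Z^2\setminus\{0\}$. The choice $\Lambda=1$ proves the first assertion.

Finally, fix $k$ and $\Lambda$, and rescale $\sigma$ by $h^{1/2}$ about each zero $p$ of $\vartheta$. Up to $o(1)$, this zero contributes

$$\hat\Psi(p,k\cdot\nu)\,e^{-2\pi ik\cdot p/h}\int_{\mathbb R}\chi\big(\kappa|k|^{1/2}y/\Lambda\big)\,e^{-\pi i\kappa(k\cdot\nu)y^2}\,dy$$

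to $h^{-1/2}I_k(r_k)$. By the Fresnel formula, this is the corresponding term of (4.5) plus $O(\Lambda^{-1}|k|^{-5/2})$. In (4.9), let first $h\to0$, using dominated convergence, and then $\Lambda\to\infty$. □

**THEOREM 4.2** Let $d=2$. Assume (A), and suppose that the curvature of $\Gamma$ does not vanish. Then, for every compact $K\subset D_0$,

$$|U-u-h^2w|\le C_Kh^{5/2}\qquad\text{at the nodes of }K.$$

The exponent is optimal for every such problem. More precisely, there are nodes $x_h$ converging to a point of $D_0$ such that

$$\limsup_{h\to0}\,h^{-5/2}(U-u-h^2w)(x_h)>0.$$

*Proof.* By Lemma 3.2, the functions $\Psi_x$, $x\in K$, satisfy the hypotheses of Lemma 4.2 with a common $B$. The upper bound follows from (4.1).

For the lower bound, choose $p_0\in\Gamma$ at which the first coordinate is maximal. Then $\nu(p_0)=(\pm1,0)$. Put $x^\varepsilon=p_0+\varepsilon\nu(p_0)$. Compare the Green function of $D_0$ with those of an interior tangent disc and of the complement of an exterior tangent disc. For small $\varepsilon$, this gives

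$$P(x^\varepsilon,p_0)\ge\frac1{2\pi\varepsilon},\qquad P(x^\varepsilon,p)\le\frac C{|x^\varepsilon-p|}\le\frac C\varepsilon\quad(p\in\Gamma).$$

By dominated convergence, the terms of $\Theta_h(\Psi_{x^\varepsilon})$ with $p\ne p_0$ have total modulus $o(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $h$.

By Dirichlet's approximation theorem, there is a sequence $N\to\infty$ along which the first coordinate of $Np_0$ tends to $0$ modulo $1$. The terms with $p=p_0$ have $k=j\nu(p_0)$, $j\in\mathbb Z\setminus\{0\}$. By (3.8), their sum tends along this sequence to

$$P(x^\varepsilon,p_0)\,\frac{f(p_0)}{|\kappa(p_0)|^{1/2}}\,\frac{\sqrt2}{4\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^{5/2}}\ \ge\ \frac1{C\varepsilon}.$$

We may therefore fix $\varepsilon$ so that $\limsup_{h\to0}\Theta_h(\Psi_{x^\varepsilon})>C_1$, where $C_1$ is the constant in (4.1). Here we use that $C_1$ is independent of the compact set.

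Let $x_h$ be a node nearest to $x^\varepsilon$. Then $\Psi_{x_h}-\Psi_{x^\varepsilon}=O(h)$, and Lemmas 4.1 and 4.2 complete the proof. □

The function $w$ involves the unknown free boundary. The next result gives two ways to use the expansion without knowing it.

**COROLLARY 4.1** Assume (A) and (N). The following statements hold uniformly at the nodes of compact subsets of $D_0$. Under the hypotheses of Theorem 4.2, each $o(h^2)$ may be replaced by $O(h^{5/2})$.

(i) If $U_h$ and $U_{h/2}$ solve (1.2) on two successive grids, then

$$U_h-u=\tfrac43(U_h-U_{h/2})+o(h^2).$$

(ii) Suppose that $Q(\eta)=|\eta|^4$. Choose $b=\Delta f/24$, and choose $g=-f/24$ on $\partial\Omega$ if the boundary data are positive. Then

$$U+\frac{h^2}{24}f=u+o(h^2). \tag{4.10}$$

*Proof.* Statement (i) follows by applying the expansion on both grids. In (ii) we have $Q(\partial)u=\Delta f$ in $D$, so $F=-\Delta f/24$. Also $Q(\nu)=1$. Hence $w=-f/24$ solves (1.3). □

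**REMARK 4.1** A stencil with $Q(\eta)=|\eta|^4$ exists in every dimension. Take $a_\xi=6\prod_i\mu(\xi_i)$ with $\mu(0)=2/3$ and $\mu(\pm1)=1/6$. The second and fourth moments of $\mu$ both equal $1/3$, which gives the required identities. For $d=2$ this is the classical nine-point stencil, with weights $2/3$ and $1/6$.

## 5. Examples

The following examples are worked out analytically. They show the effect of the boundary value in (1.3) and the need for a condition such as (N).

**EXAMPLE 1** Let $(\rho,\theta)$ be polar coordinates about the centre of the unit square, and let $0<R<1/2$. Put

$$u=(R^2-\rho^2)_+^2,\qquad f=16\rho^2-8R^2.$$

Assumption (A) holds, and $\Gamma$ is a circle. For the five-point scheme with $b=g=0$, problem (1.3) becomes

$$\Delta w=-4\quad(\rho<R),\qquad w=-\frac{R^2}3(\cos^4\theta+\sin^4\theta)\quad(\rho=R).$$

Theorem 4.2 therefore gives, on compact subsets of the open disc,

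$$U-u=h^2\Big(\frac{3R^2}4-\rho^2-\frac{\rho^4\cos4\theta}{12R^2}\Big)+O(h^{5/2}).$$

At the centre, the leading term is $\frac34R^2h^2$. Using the interior truncation error with zero values on $\Gamma$ would give $R^2h^2$ instead. Thus the free boundary contributes at leading order even far from it.

With the nine-point stencil and $f_h=f+\frac83h^2$, formula (4.10) holds with remainder $O(h^{5/2})$.

**EXAMPLE 2** Suppose that (A) holds and that $\Gamma$ contains an open piece of a hyperplane $\{x_1=c\}$. Such problems exist: for a smooth defining function $\psi$ of a suitable domain, take $u=\psi_+^2$, put $f=\Delta(\psi^2)$ near $\bar D$, and extend $f$ positively.

Let $p_0$ lie in the flat piece, and let $N\to\infty$ along a sequence with $\operatorname{dist}(Nc,\mathbb Z)\to0$. Split $\Psi_x$ by a smooth cutoff in $p$ that equals $1$ near $p_0$ and is supported in the flat piece. By the first formula in (3.8), the lattice sum for the flat part tends to zero.

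As $x\to p_0$, harmonic measure concentrates at $p_0$. The upper limit of the modulus of the other lattice sum therefore tends to zero, while $\iint\Psi_x\to-f(p_0)/24$. Hence, for a fixed $x\in D_0$ close to $p_0$,

$$\liminf\mathcal R_h(\Psi_x)\ge f(p_0)/48$$

along the sequence. By Lemma 4.1, the expansion (1.4) fails.

## 6. Final Remarks

We have found the leading componentwise error of the discrete obstacle problem under (A) and (N), and the exact order of the remainder for plane free boundaries with nonvanishing curvature. We add some comments on the scope of these results.

- The bound of Chen & Xiang (2006) in the maximum norm is at least $\|M^{-1}\|_\infty\|\min(\hat x,M\hat x+q)\|_\infty$. Under (A) and (N), it stays away from zero for $\hat x=\hat u$. Indeed, applying $M$ to a fixed smooth bump function shows that $\|M^{-1}\|_\infty\ge h^{-2}/C$. Near $\Gamma$, the residual is $h^2f\min(W(s),1-L_\nu W(s))+O(h^3)$, and $1-L_\nu W(0)=1/2$. By (4.4), there are nodes with $s$ in any prescribed small positive interval, and there the residual is at least $h^2/C$. Theorem 2.1 does better because it uses the slack on the contact set.

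- The expansion (1.4) and Corollary 4.1 concern the interior of the noncontact set. Within $O(h)$ of $\Gamma$, the error is described by Theorem 3.1 and depends on the position of the node relative to $\Gamma$. We do not claim an order above two in the maximum norm over all nodes.

- Theorem 4.2 applies to every admissible stencil and to all smooth $b$ and $g$. Under its hypotheses, no further correction of the form $h^2$ times a fixed smooth function, applied to the data or to the computed solution, raises the interior order above $5/2$. The obstruction is the oscillating series (4.5).

- Free boundaries with singular points are not covered. The optimal remainder for $d\ge3$ also remains to be determined.
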